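# On the number of sensors required by interval observers for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bako and Andrieu showed that a Luenberger observer with gain $L$ yields an interval observer whenever the Metzler part of $A-LC$ is Hurwitz. We determine how many sensors this design needs, in the original state coordinates, when $A$ is an $n\times n$ matrix with independent standard Gaussian entries. One sensor makes such a plant observable. Yet for every $C$ chosen independently of $A$, with a kernel of dimension $d\ge1$, a suitable gain exists with probability at most $2nd\,2^{-d}$. For Gaussian $C$ the threshold is $n-\log_2 n+O(\log\log n)$ sensors. If individual states are measured and optimally selected, it is $n-(2+o(1))\ln n/\ln\ln n$. If $C$ is arbitrary and tailored to $A$, it is $(1/2+o(1))n$.

## I. Introduction

Many monitoring and control tasks call for guaranteed bounds on a state which is only partly measured. Interval observers [3] compute such bounds from known bounds on the disturbances and on the initial condition. Their classical construction looks for a gain $L$ that makes $A-LC$ both Metzler and Hurwitz, and such a gain can be optimized by linear programming [4], [5]. Bako and Andrieu [1] removed the sign constraint. Their observer only needs $\psi(A-LC)$ to be Hurwitz, where $\psi$ replaces each off-diagonal entry by its modulus, and they reduce this condition to Linear Matrix Inequalities (LMI). A discrete-time counterpart is given in [2]. When no gain is found, one turns to a change of coordinates [6], [7], [8] or to the more expensive convolution-type estimators of [1]. A survey is available in [9].

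These works show how to decide whether a gain exists for a given plant. They do not say how much has to be measured before it does. Detectability is necessary and is known to be insufficient, but we are not aware of any earlier estimate of the gap in terms of the number of sensors.

The present paper gives sharp estimates for a dense random plant, namely a matrix $A$ with independent standard Gaussian entries. As $n\to\infty$, the LMI of [1] becomes feasible at the following numbers of sensors.

| Sensor matrix $C$ | Threshold | Result |
|---|---|---|
| Gaussian, independent of $A$ | $n-\log_2n+O(\log\log n)$ | Theorems 1, 2 |
| Best selection of individual states | $n-(2+o(1))\ln n/\ln\ln n$ | Theorem 3 |
| Best matrix, chosen knowing $A$ | $(1/2+o(1))\,n$ | Theorem 4 |

The lower bound in the first row holds for every $C$ chosen independently of $A$. In the first and third rows the classical Metzler design has the same threshold, so dropping the sign constraint gains nothing at this precision. Time-varying gains do not help either. All of this concerns observers written in the original coordinates. With a change of coordinates, one sensor is enough.

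The condition studied here is dual to the extended superstabilizability of Polyak [10], and its geometric form is an invariance condition of a standard type [11]. The new ingredients are the probabilistic argument of Section III and the reduction to matrix rigidity in Section IV. Borrowed tools are credited where they appear.

**Outline.** Section II states the problem and its geometric form. Section III treats sensors chosen without knowledge of the plant, and Section IV treats sensors adapted to it. Section V evaluates the main bound numerically, and Section VI concludes.

**Notations.** Inequalities and moduli $|\cdot|$ of vectors and matrices are entrywise. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The submatrix of $M$ with rows in $T$ and columns in $S$ is $M_{TS}$, and $\mathbf 1$ is the all-ones vector. The *Metzler part* $\psi(M)$ has diagonal entries $M_{ii}$ and off-diagonal entries $|M_{ij}|$. A vector or matrix is called *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables, and $\gamma$ is the law of a Gaussian vector of $\mathbb R^d$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

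## II. Preliminaries

### A. Estimation problem settings

Consider the system
$$\dot x=Ax+Bw,\qquad y=Cx+v,$$
with $x\in\mathbb R^n$, $n\ge2$, and $y\in\mathbb R^{n_y}$. Each row of $C$ is a sensor. The signals $w$ and $v$ lie in known intervals with centers $c_w,c_v$ and radii $p_w,p_v$. The observer of [1, Section IV] is
$$
\begin{aligned}
\dot c_x&=(A-LC)c_x+Bc_w+L(y-c_v),\\
\dot p_x&=\psi(A-LC)\,p_x+|B|p_w+|L|p_v .
\end{aligned}\tag{1}
$$
It guarantees $|x-c_x|\le p_x$ provided this holds initially.

**Definition 1.** The pair $(A,C)$ is *admissible* if $\psi(A-LC)$ is Hurwitz for some $L$. It is *cooperatively admissible* if $A-LC$ is Metzler and Hurwitz for some $L$.

Admissibility is equivalent to feasibility of the LMI in [1, Lemma 4], and cooperative admissibility implies it. Both properties depend on $C$ only through $\ker C$, and both survive the addition of sensors.

We will use three facts.

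- **(F1)** A Metzler matrix $M$ is Hurwitz if and only if $Mp<0$ for some $p>0$ [12].
- **(F2)** If $|x|\le p$ and $x_i=p_i$, then $(Mx)_i\le(\psi(M)p)_i$ for every square matrix $M$. This is immediate from the definition of $\psi$.
- **(F3)** Let $N$ be an $n\times d$ Gaussian matrix with $d\le n$, and let $t\ge0$. Its largest singular value exceeds $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Its smallest one is below $\sqrt n-\sqrt d-t$ with probability at most $e^{-t^2/2}$ [13].

### B. Preliminary material on the existence of a gain

Let $d=\dim\ker C\ge1$, and let the columns of $N\in\mathbb R^{n\times d}$ be a basis of $\ker C$. Denote the rows of $N$ by $u_i^\top$ and those of $-AN$ by $b_i^\top$. For $p>0$, define
$$F_i(p)=\{z\in\mathbb R^d:\ |Nz|\le p,\ u_i^\top z=p_i\}.$$
This is a face, possibly empty, of the section of the box $[-p,p]$ by $\ker C$. We call the index $i$ *safe at $p$* if $b_i^\top z>0$ for all $z\in F_i(p)$.

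**Lemma 1.**

(a) If $(A,C)$ is admissible, there is $p>0$ at which every index is safe.

(b) Let $p>0$ be such that $\mathcal Q=\{z:Nz\le p\}$ is bounded. Suppose that for each $i$ we have $b_i^\top z>0$ whenever $z\in\mathcal Q$ and $u_i^\top z=p_i$. Then $(A,C)$ is cooperatively admissible.

*Proof.* (a) By (F1), there are $L$ and $p>0$ with $\psi(A-LC)p<0$. For $z\in F_i(p)$ and $x=Nz$, fact (F2) gives $-b_i^\top z=((A-LC)x)_i<0$.

(b) Fix $i$. For $\lambda$ large enough, each of the finitely many vertices $z$ of $\mathcal Q$ satisfies $(\lambda u_i-b_i)^\top z<\lambda p_i$. By linear programming duality, there is $\xi\ge0$ with
$$N^\top\xi=\lambda u_i-b_i,\qquad \xi^\top p<\lambda p_i .$$
Take $(\xi-\lambda e_i)^\top$ as the $i$-th row of a matrix $M$. Then $M$ is Metzler, $Mp<0$ and $MN=AN$. Hence $M$ is Hurwitz and has the form $A-LC$. ∎

The next lemma shows that a constant gain is no restriction. It is a version of the Perron–Frobenius theory of matrix families with independent rows [14].

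**Lemma 2.** If $(A,C)$ is not admissible, there is a nonzero $q\ge0$ such that $\psi(A-LC)q\ge0$ for all $L$. Consequently, if $p_x(0)>0$, the radius in (1) does not tend to zero for any locally bounded measurable gain $L(t)$, even when $p_w=0$ and $p_v=0$.

*Proof.* For an integer $k\ge1$, let $f_i(p)$ be the minimum of $(\psi(A-LC)p)_i$ over the gains with entries in $[-k,k]$. Since this quantity involves only the $i$-th row of $L$, a single gain attains all $n$ minima.

For $\kappa$ large, $g(p)=f(p)+\kappa p+\mathbf 1/k$ is continuous and positive on the unit simplex. Brouwer's theorem, applied to $g/(\mathbf 1^\top g)$, gives $p>0$ in the simplex and a real $\alpha$ with $f(p)+\mathbf 1/k=\alpha p$. If $\alpha\le0$, then $f(p)<0$ and the pair is admissible. Therefore $f(p)\ge-\mathbf 1/k$, and any limit point of these vectors $p$ as $k\to\infty$ serves as $q$.

Finally, choose $\epsilon>0$ with $p_x(0)\ge\epsilon q$. The difference $p_x-\epsilon q$ obeys a linear equation with a Metzler matrix and a nonnegative input, so it stays nonnegative. ∎

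## III. Sensors chosen independently of the plant

### A. A lower bound valid for every sensor matrix

**Theorem 1.** Let $C$ be any fixed matrix with $\dim\ker C=d\ge1$, and let $A$ be Gaussian. Then
$$\mathbb P\big((A,C)\text{ is admissible}\big)\le 2nd\,2^{-d}.\tag{2}$$
In particular, w.h.p. the pair is not admissible if $d\ge\log_2n+2\log_2\log_2n$.

By conditioning, the theorem also covers a random $C$ which is independent of $A$ and has a kernel of dimension $d$.

The factor $2^{-d}$ comes from the following inequality. It is a weak form of the spherical Blaschke–Santaló inequality [15], and the short proof follows a method of Maurey [16].

**Lemma 3.** Let $K\subset\mathbb R^d$ be a closed convex cone and let $K^*=\{b: b^\top z\ge0\ \text{for all } z\in K\}$. Then $\gamma(K)\gamma(K^*)\le2^{-d}$.

*Proof.* The Prékopa–Leindler inequality [17] states that $\int f\int g\le(\int h)^2$ for nonnegative integrable functions satisfying $h(\frac{z+z'}2)\ge\sqrt{f(z)g(z')}$ for all $z,z'$. Let $f$ and $g$ equal $e^{-\|z\|^2/2}$ on $K$ and on $-K^*$ respectively, and vanish elsewhere. Let $h(z)=e^{-\|z\|^2}$. The hypothesis holds because $\|z+z'\|^2\le\|z\|^2+\|z'\|^2$ for $z\in K$ and $z'\in-K^*$. The conclusion reads $(2\pi)^d\gamma(K)\gamma(K^*)\le\pi^d$. ∎

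The lemma says that a face subtending a large cone is unlikely to be safe, whereas the cones over the faces must fill the space. The difficulty is that $p$ is chosen after $A$ is known, so the $i$-th cone depends on $b_i$. We remove this dependence by constructing $p$ through a descent whose outcome does not depend on the order of its steps. The order-independence is the least action principle familiar from abelian networks [18].

*Proof of Theorem 1.* The bound is trivial for $d=1$, so let $d\ge2$. We may assume that $C$ has full row rank.

If $(A,C)$ is admissible, then so is $(A,C')$ for all $C'$ close to $C$. By Fatou's lemma, it thus suffices to prove (2) for a dense set of matrices $C$. We may therefore assume that any two of the vectors $u_i$ are linearly independent. We take $N$ with orthonormal columns, so that $b_1,\dots,b_n$ are independent Gaussian vectors.

For $p>0$, define the closed convex cone
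$$K_i(p)=\{z:\ u_i^\top z/p_i\ge|u_j^\top z|/p_j\ \text{ for all } j\}.$$
Its nonzero elements are the positive multiples of the points of $F_i(p)$. Hence $b_i\in K_i(p)^*$ whenever $i$ is safe at $p$. Also $\gamma(K_i(p))\le1/2$.

We record a monotonicity property, which follows from the inclusion $F_i(p')\subset F_i(p)$:

> **(M)** If $p'\le p$, $p'_i=p_i$ and $i$ is safe at $p$, then $i$ is safe at $p'$.

*Step 1: the descent.* Fix $\rho\in(0,1)$ and an integer $J\ge1$, and consider vectors with entries in $\{1,\rho,\dots,\rho^J\}$. An index $j$ is *movable* at $p$ if it is safe at $p$ and $p_j>\rho^J$. A *run* starts from $p=\mathbf 1$ and repeatedly multiplies a movable entry by $\rho$. It ends at a *terminal* vector, at which no index is movable.

A run never passes below a terminal vector $p'$. Indeed, just before the first violation we would have $p\ge p'$ and $p_j=p'_j$ with $j$ movable at $p$. By (M), $j$ would then be movable at $p'$. It follows that all runs end at the same vector $p^*$. Write $p_i^*=\rho^{t_i}$.

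*Step 2: admissibility forces every entry to move.* Suppose that $(A,C)$ is admissible, and let $p^0$ be given by Lemma 1(a). Let $j$ maximize $p_j^*/p_j^0$, and call the maximum $\lambda$. All indices are safe at $\lambda p^0$, so (M) shows that $j$ is safe at $p^*$. Since $p^*$ is terminal, $p_j^*=\rho^J$. Hence
$$p_i^*\le\rho^Jp_i^0/p_j^0\quad\text{for all } i .$$
Thus, for all sufficiently large $J$, the event $\mathcal E_J=\{t_i\ge1\text{ for all }i\}$ occurs.

*Step 3: leaving one index out.* Fix $i$, and define $p^{i,0}\ge p^{i,1}\ge\dots\ge p^{i,J}$ as follows.

- Starting from $\mathbf 1$, repeatedly move the smallest movable index other than $i$, until there is none. The result is $p^{i,0}$.
- To obtain $p^{i,t+1}$ from $p^{i,t}$, multiply the $i$-th entry by $\rho$, whether or not $i$ is safe. Then move the other indices as before.

This whole sequence is a function of $(b_j)_{j\ne i}$ only. If we stop it at the first $t$ for which $i$ is not movable at $p^{i,t}$, we obtain a complete run. By Step 1,
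$$p^*=p^{i,t_i},\qquad\text{and } i\text{ is safe at }p^{i,t}\text{ for every }t<t_i .\tag{3}$$

Put $Y_i=\max_{t<t_i}\gamma(K_i(p^{i,t}))$, with $Y_i=0$ if $t_i=0$. Condition on $(b_j)_{j\ne i}$ and fix $s>0$. Let $K$ be the first cone in the sequence $K_i(p^{i,0}),\dots,K_i(p^{i,J})$ with $\gamma(K)>s$. If there is none, then $Y_i\le s$. Otherwise $K$ does not depend on $b_i$, and by (3) the event $Y_i>s$ implies $b_i\in K^*$. Lemma 3 gives $\mathbb P(Y_i>s)\le2^{-d}/s$. Therefore
$$\mathbb E\,Y_i\le\int_0^{1/2}\min\{1,2^{-d}/s\}\,ds=2^{-d}\big(1+(d-1)\ln2\big)\le d\,2^{-d}.\tag{4}$$

*Step 4: the cones nearly fill the space.* Define
$$\tau(\rho)=\sum_{i<j}\ \sup_{a>0}\ \gamma\big\{z:\ a\rho\le|u_i^\top z|/|u_j^\top z|\le a/\rho\big\}.$$
Because $u_i$ and $u_j$ are linearly independent, the logarithm of this ratio has a continuous, hence uniformly continuous, distribution function. So $\tau(\rho)\to0$ as $\rho\to1$.

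Outside a set of measure at most $\tau(\rho)$, the largest of the numbers $|u_j^\top z|/p^*_j$ exceeds all the others by a factor greater than $1/\rho$. If it has index $i$, then $z$ or $-z$ belongs to
$$D_i=\{z:\ \rho\,u_i^\top z/p_i^*\ge|u_j^\top z|/p_j^*\ \text{ for all }j\ne i\}.$$
On $\mathcal E_J$, the vector $p^{i,t_i-1}$ has $i$-th entry $p_i^*/\rho$, and its other entries are at least those of $p^*$. Hence $D_i\subset K_i(p^{i,t_i-1})$ and $\gamma(D_i)\le Y_i$. We conclude that
$$2\sum_iY_i\ge1-\tau(\rho)\quad\text{on }\mathcal E_J .$$

For $\rho$ close to $1$, Markov's inequality and (4) now give $\mathbb P(\mathcal E_J)\le2nd\,2^{-d}/(1-\tau(\rho))$ for every $J$. By Step 2 and Fatou's lemma, the same bound holds for the probability of admissibility. Letting $\rho\to1$ proves (2). The last assertion follows because $d\,2^{-d}$ is decreasing for $d\ge2$. ∎

### B. On the sharpness of the bound

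The base $2$ in (2) cannot be improved, even for the classical design.

**Theorem 2.** Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{(n-d)\times n}$ be independent Gaussian matrices, with
$$d\le\log_2n-3\log_2\log_2n .$$
Then w.h.p. $(A,C)$ is cooperatively admissible.

*Proof.* Adding sensors preserves the property, so we may take for $d$ the integer part of the right-hand side. Then $d\to\infty$ and $n\ge d^32^d$. Put $\eta=1/d$.

The kernel of $C$ is a uniformly distributed subspace. We may therefore take for $N$ an $n\times d$ Gaussian matrix independent of $A$. Then
$$b_i=\sqrt n\,Wg_i,\qquad W=(N^\top N/n)^{1/2},$$
where the $g_i$ are independent Gaussian vectors, independent of $N$. By (F3), w.h.p. $\|W-I\|\le\eta/2$. In that case $\angle(b_i,g_i)<\eta$ for all $i$.

Let $\mathcal I=\{i:\angle(u_i,g_i)\le\pi/4\}$ and $\theta=\pi/4-\eta$. We claim that w.h.p. every direction of $\mathbb R^d$ is within angle $\theta$ of some $u_i$ with $i\in\mathcal I$.

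Take a set of at most $(5d)^d$ unit vectors such that every direction is within angle $\eta$ of one of them. A spherical cap of angular radius $\alpha\le\pi/2$ has larger area than its base, so its normalized measure $\sigma(\alpha)$ is at least $c_1d^{-1/2}\sin^{d-1}\alpha$. Here and below, $c_1,c_2>0$ are absolute constants. For a fixed unit vector $\zeta$, the events
$$\{i\in\mathcal I\ \text{ and }\ \angle(u_i,\zeta)\le\pi/4-2\eta\},\qquad i=1,\dots,n,$$
are independent. For large $d$, each has probability $\sigma(\pi/4)\,\sigma(\pi/4-2/d)\ge c_22^{-d}/d$. The claim therefore fails with probability at most
$$(5d)^d\exp(-c_2n2^{-d}/d)\le(5d)^de^{-c_2d^2}\to0 .$$

Now set $p_i=\|u_i\|$ for $i\in\mathcal I$, and $p_i=2\|u_i\|$ otherwise. By the claim, every $z\in\mathcal Q=\{Nz\le p\}$ satisfies $\|z\|\le1/\cos\theta<2$. Thus $\mathcal Q$ is bounded, and the equality $u_i^\top z=p_i$ can hold on $\mathcal Q$ only for $i\in\mathcal I$. When it holds, $\cos\angle(z,u_i)=1/\|z\|\ge\cos\theta$. Hence
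$$\angle(z,b_i)<\theta+\pi/4+\eta=\pi/2,$$
and Lemma 1(b) applies. ∎

## IV. Sensors chosen with knowledge of the plant

### A. Measuring individual states

For $S\subset\{1,\dots,n\}$, let $C_S$ be the matrix with rows $e_j^\top$, $j\notin S$. Thus $S$ is the set of unmeasured states.

**Theorem 3.** Let $A$ be Gaussian and fix $\epsilon\in(0,1)$. W.h.p., the largest cardinality of a set $S$ for which $(A,C_S)$ is admissible lies between $(2-\epsilon)\ln n/\ln\ln n$ and $(2+\epsilon)\ln n/\ln\ln n$. Moreover, w.h.p. no pair $(A,C_S)$ with $S\ne\emptyset$ is cooperatively admissible.

*Proof.* As $L$ varies, $A-LC_S$ ranges over all matrices which agree with $A$ in the columns indexed by $S$. Cooperative admissibility thus requires a column of $A$ with nonnegative off-diagonal entries. This has probability at most $n2^{1-n}$.

The pair $(A,C_S)$ is admissible if and only if $\psi(A_{SS})$ is Hurwitz. Necessity follows from (F1). For sufficiency, replace each column $j\notin S$ by $-e_j$, which gives a block triangular matrix.

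*Upper bound.* Let $G$ be a $d\times d$ Gaussian matrix. If $\psi(G)p<0$ with $p>0$, then $\sum_{j\ne i}|G_{ij}|p_j<|G_{ii}|p_i$ for each $i$. Apply the arithmetic–geometric mean inequality to each row and multiply the results. The weights cancel, leaving
$$\prod_{i\ne j}|G_{ij}|\le\prod_i\Big(\frac{|G_{ii}|}{d-1}\Big)^{d-1}.$$
Fix $s\in(0,1)$ with $s(1+\epsilon/2)>1$. A standard normal variable $g$ satisfies $\kappa:=\mathbb E|g|^{-s}<\infty$ and $\mathbb E|g|^r\le r^{r/2}$ for $r\ge1$. Apply Markov's inequality to the $s$-th power of the ratio of the two sides. For large $d$ we obtain
$$\mathbb P\big(\psi(G)\text{ is Hurwitz}\big)\le\big(\kappa\,(d-1)^{-s/2}\big)^{d(d-1)} .$$
For $d=\lceil(2+\epsilon)\ln n/\ln\ln n\rceil$, this bound multiplied by $n^d$ tends to zero. So w.h.p. no set of size $d$ works, and hence no larger one does.

*Lower bound.* We use the second moment argument for cliques in random graphs [19]. Let $d=\lceil(2-\epsilon)\ln n/\ln\ln n\rceil$. Let $Z$ count the sets $S$ of size $d$ such that $A_{ii}\le-\sqrt d$ and $|A_{ij}|\le1/\sqrt d$ for all distinct $i,j\in S$. For such a set, $\psi(A_{SS})\mathbf 1<0$.

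The condition on a diagonal entry has probability $q_0=e^{-O(d)}$. The condition on an off-diagonal entry has probability $q_1$ of order $d^{-1/2}$. Two independent uniformly chosen sets of size $d$ share exactly $j$ elements with probability at most $(d^2/n)^j$. Therefore
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\sum_{j=1}^d\Big(\frac{d^2}{n\,q_0\,q_1^{\,d}}\Big)^j .$$
Since $nq_0q_1^d=n^{\epsilon/2-o(1)}$, the right-hand side tends to $1$. Hence $Z>0$ w.h.p. ∎

For state sensors, then, the relaxation introduced in [1] is a real gain over the classical design. Even so, the best selection leaves fewer dimensions unmeasured than Gaussian sensors do.

### B. Arbitrary sensors

We finally let the designer choose both $C$ and $L$ freely. We also allow a damping term $-\mu I$ in the plant.

**Theorem 4.** Let $A$ be Gaussian.

(a) For each $\delta\in(0,1/2)$ there is $c>0$ such that, for all large $n$, the following holds with probability at least $1-2e^{-n/2}$. No pair $(A-\mu I,C)$ with $\mu\le cn$ and $\operatorname{rank}C\le(1/2-\delta)n$ is admissible.

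(b) Almost surely, for every real $\mu$, the pair $(A-\mu I,C)$ is admissible for some $C$ with $\lceil n/2\rceil$ rows. It is cooperatively admissible for some $C$ with $\lceil n/2\rceil+1$ rows.

The gain may be arbitrarily large, so the entries of $A-LC$ cannot be bounded directly. We bound its resolvent instead.

**Lemma 4.** Suppose that $\psi(M)p\le\mu p$ for some $p>0$, and let $\nu>\mu$. Then $X=(\nu I-M)^{-1}$ exists. Moreover, there are disjoint sets $S,T$ of size $\lfloor n/2\rfloor$ such that
$$\sum_{j\in S}|X_{ij}|\le\frac1{\nu-\mu}\quad\text{for all }i\in T .$$

*Proof.* Use the norm $\max_i|x_i|/p_i$. If $x$ has norm $1$, then up to sign $x_i=p_i$ for some $i$, and (F2) gives $((\nu I-M)x)_i\ge(\nu-\mu)p_i$. So $X$ exists and has induced norm at most $1/(\nu-\mu)$. This means $|X|p\le p/(\nu-\mu)$. Let $S$ index the largest entries of $p$ and $T$ the smallest, so that $p_j\ge p_i$ for $j\in S$ and $i\in T$. ∎

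The second ingredient is a rigidity property in the sense of Valiant [20], measured in the entrywise $\ell_1$ norm. It follows from the usual counting of sign patterns. We use Warren's theorem [21] in the form given in [22]: $k$ real polynomials of degree at most $D$ in $\ell\le k$ variables take at most $(8eDk/\ell)^\ell$ sign vectors in $\{-1,0,1\}^k$.

**Lemma 5.** For each $\delta\in(0,1)$ there is $\epsilon>0$ with the following property. For all large $m$, an $m\times m$ Gaussian matrix $G$ satisfies, with probability at least $1-e^{-m^2}$,
$$\sum_{i,j}|G_{ij}-R_{ij}|>\epsilon m^2\quad\text{for all }R\text{ with }\operatorname{rank}R\le(1-\delta)m .$$

*Proof.* Cut the real line into $h\ge3$ intervals of standard normal measure $1/h$. Each is longer than $2/h$. The *label* of a matrix records which interval contains each entry.

Let $r=\lfloor(1-\delta)m\rfloor$. A matrix of rank at most $r$ has $r$ rows that span all the others, and there are at most $2^m$ possible positions for them. Once the positions are fixed, the entries are polynomials of degree at most $2$ in
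$$\ell=rm+(m-r)r\le(1-\delta^2)m^2$$
variables. The label is determined by the signs of $(h-1)m^2$ polynomials of degree at most $2$. Using $(m^2/\ell)^\ell\le e^{m^2}$, the number of labels of such matrices is at most
$$2^m(16e\,hm^2/\ell)^\ell\le\big(32e^2\,h^{1-\delta^2}\big)^{m^2}.$$

Put $\epsilon=\delta^2/h$. If $\sum|G_{ij}-R_{ij}|\le\epsilon m^2$, then at most $\delta^2m^2/2$ entries satisfy $|G_{ij}-R_{ij}|>2/h$. Every other entry $G_{ij}$ lies in the interval of $R_{ij}$ or in an adjacent one. For a given label, this has probability at most $2^{m^2}(3/h)^{(1-\delta^2/2)m^2}$.

The total probability is thus at most $(192e^2h^{-\delta^2/2})^{m^2}$. This is below $e^{-m^2}$ when $h$ is large enough in terms of $\delta$. ∎

*Proof of Theorem 4.* (a) Let $m=\lfloor n/2\rfloor$, let $\epsilon$ be given by Lemma 5, and put $c=\epsilon/20$ and $\lambda=cn$. For large $n$ we have $(1/2-\delta)n\le(1-\delta)m$.

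By (F3), Lemma 5 and a union bound, two properties hold together with probability at least $1-e^{-n/2}-4^ne^{-m^2}\ge1-2e^{-n/2}$. First, $\|A\|\le3\sqrt n$. Second, every $m\times m$ submatrix of $A$ satisfies the conclusion of Lemma 5. We work on this event.

Suppose that $(A-\mu I,C)$ is admissible, with $\mu\le\lambda$ and $\operatorname{rank}C\le(1/2-\delta)n$. Then $\psi(A-LC)p\le\lambda p$ for some $L$ and some $p>0$. Define
$$X=(2\lambda I-A+LC)^{-1},\qquad X_0=(2\lambda I-A)^{-1},$$
and let $S,T$ be given by Lemma 4, applied to $A-LC$ with the parameters $\lambda$ and $2\lambda$. Since $X_0-X=X_0LCX$, the matrix
$$R=4\lambda^2(X_0-X)_{TS}$$
has rank at most $(1-\delta)m$.

We have the identity $4\lambda^2X_0=2\lambda I+A+A^2X_0$. As $S$ and $T$ are disjoint, it gives
$$A_{TS}-R=4\lambda^2X_{TS}-(A^2X_0)_{TS}.$$
By Lemma 4, the moduli of the entries of the first term sum to at most $4\lambda m\le12cm^2$. For large $n$,
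$$\|A^2X_0\|\le\frac{9n}{2\lambda-3\sqrt n}\le\frac9c,$$
so the second term contributes at most $9m^{3/2}/c$. For large $n$ the total is less than $\epsilon m^2$, which contradicts the conclusion of Lemma 5 for $A_{TS}$.

(b) Partition $A-\mu I$ into blocks $A_{ij}$, with diagonal blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The block $A_{12}$ does not depend on $\mu$ and almost surely has full row rank. Choose $U$ with $A_{11}+A_{12}U=-I$, and set
$$C=\begin{bmatrix}-U&I\end{bmatrix},\qquad M=\begin{bmatrix}-I&0\\A_{21}+(A_{22}+I)U&-I\end{bmatrix}.$$
The matrix $A-\mu I-M$ vanishes on $\ker C=\{(z,Uz)\}$, so it equals $LC$ for some $L$. The matrix $\psi(M)$ is triangular with diagonal entries $-1$, hence Hurwitz.

With the additional sensor $\begin{bmatrix}\mathbf 1^\top&0\end{bmatrix}$, we can add any multiple of $\mathbf 1\mathbf 1^\top$ to the lower left block of $M$. A large multiple makes $M$ Metzler and leaves its eigenvalues unchanged. ∎

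**Remark 1.** For $3\sqrt n<\mu\le cn$, the plant $A-\mu I$ is w.h.p. Hurwitz. The tightest open-loop estimator of [1, Theorem 1] is then stable with no sensor at all, while (1) still needs about $n/2$ sensors.

**Remark 2.** The proof of (a) uses only the rank of $LC$. It therefore also covers error matrices of the form $A-L_0C-L_1CA$, obtained by introducing a second gain as is done in discrete time in [23]. For these, w.h.p. at least $(1/4-o(1))n$ sensors are needed to make the Metzler part Hurwitz.

A linear lower bound also holds for an explicit, well-conditioned stable plant. Its proof combines Lemma 4 with the spectral method for rigidity [24].

**Proposition 1.** Let $n\ge256$ be a power of $2$, and let $H$ be the Sylvester–Hadamard matrix of order $n$. The matrix $A=H-2\sqrt n\,I$ is symmetric, with eigenvalues $-\sqrt n$ and $-3\sqrt n$. If $(A,C)$ is admissible, then
$$\operatorname{rank}C\ge(\sqrt n-16)^2/625 .$$

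*Proof.* Recall that $H$ is symmetric, has entries $\pm1$ and satisfies $H^2=nI$. Apply Lemma 4 to $M=H-LC$ with $\mu=2\sqrt n$ and $\nu=3\sqrt n$, and put $m=n/2$ and $r=\operatorname{rank}C$.

Since $(\nu I-H)^{-1}=(\nu I+H)/(8n)$, the matrix $R=H_{TS}-8nX_{TS}$ has rank at most $r$. Each row of $8nX_{TS}$ has $\ell_1$ norm at most $8\sqrt n$. Hence
$$m^2-8m\sqrt n\le\operatorname{tr}(H_{TS}^\top R)\le\|H\|\sqrt r\,\|R\|_F\le\sqrt{nr}\,\big(m+8\sqrt{mn}\big).$$
This gives $\sqrt r\ge(\sqrt n-16)/(2+16\sqrt2)$, and $2+16\sqrt2<25$. ∎

## V. Numerical values

Unlike the asymptotic statements, the bound (2) is informative for moderate dimensions. The table evaluates it for a Gaussian $A$ and any fixed $C$ of full row rank. The entries are values of the formula, and no simulation is involved.

| States $n$ | Sensors $n_y$ | Probability that the LMI of [1] is feasible |
|---|---|---|
| 100 | 80 | less than $0.004$ |
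| 1000 | 975 | less than $0.0015$ |
| 10000 | 9970 | less than $0.0006$ |

In each case, any single one of the sensors already makes the plant observable almost surely.

## VI. Conclusion

We have located the point at which the LMI design of [1] becomes feasible for a Gaussian plant in its original coordinates. Sensors chosen independently of the plant must cover all but about $\log_2n$ dimensions of the state. Optimally placed state sensors must cover all but about $2\ln n/\ln\ln n$, and arbitrary sensors must cover about one half. Below these thresholds no gain, constant or time-varying, makes the radius in (1) converge to zero. One then needs a different structure, such as a change of coordinates or a convolution-type estimator. The exact lower-order terms, and the thresholds for sparse plants, remain open.
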